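\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\mathfrak{Re}\,}

\begin{document}
\title{A sharp count of inversions for families of fractional resolvents and for fractional parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\LL$ be self-adjoint with spectrum in $[1,+\infty)$ and let $0<\alpha<1$. We determine how many shifted linear solves are needed, in the worst case over $\LL$, to apply a weighted family of resolvents $(s_j+\LL^\alpha)^{-1}$, $\re s_j\ge0$, each to its own vector. The answer is an explicit sum, exact up to a factor in the tolerance that depends only on $\alpha$. A linear method attains it, and the lower bound holds for all adaptive randomized algorithms. For $U'+\LL^\alpha U=F$, with $F$ periodic and analytic in time and the error measured in $L^2$ in time, the best error with $Q$ solves has exact order $\exp(-cQ^{1/3})$, with $c$ explicit. We also find the leading term of the cost of $M$ implicit Euler steps at tolerance $M^{-\kappa}$, $\kappa>1$. Only solves are counted, complex shifts are allowed, and arithmetic is exact.
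\end{abstract}

\section{Introduction}

Consider a separable, infinite dimensional complex Hilbert space $\HH$ and a self-adjoint operator $\LL$ on it, possibly unbounded, with spectrum in $[1,+\infty)$. For fixed $0<\alpha<1$, every implicit Euler step for
\begin{equation}\label{pde}
U'+\LL^\alpha U=F,\quad 0<t<1,\qquad U(0)=U_0,
\end{equation}
requires the resolvent $\mathcal{R}_{h,\alpha}(\LL)=(I+h\LL^\alpha)^{-1}$. Denich, Dolce and Novati \cite{DDN} approximate it by a balanced and truncated Gauss--Laguerre rule, and they estimate the error after $q$ inversions by $\exp(-\mathit{const}\cdot q^{1/2})$. Here an \emph{inversion} will mean one evaluation $w\mapsto(\LL+\zeta)^{-1}w$, with $w\in\HH$ and $\zeta\in\mathbb{C}\setminus(-\infty,-1]$.

Solving (\ref{pde}) involves many resolvents and many vectors. A method may mix these vectors, recycle earlier solves, or adapt its shifts to what it has learned about $\LL$. The best rate for one resolvent therefore does not tell how far the total cost can be reduced. This is the question that we answer.

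Take a finite or countable family of numbers $s_j$, $\re s_j\ge0$, and weights $\gamma_j>0$. Put $a_j=\max\{1,|s_j|\}$, and assume $\gamma_j/a_j\to0$ if the family is infinite. The task is to approximate
\begin{equation}\label{task}
u_j=\gamma_j(s_j+\LL^\alpha)^{-1}v_j,\qquad\text{where}\quad\sum_j\|v_j\|^2\le1,
\end{equation}
in the norm of $\ell^2(\HH)$. An \emph{algorithm} knows all the data except $\LL$, which it can reach only through inversions. Its shifts, its right-hand sides, its stopping time and its output are arbitrary measurable functions of the data, of the previous answers and of a random seed. Its cost is the supremum, over $\LL$ and the data, of the expected number of inversions. We write $Q(\eps)$ for the infimum of the cost among the algorithms whose root mean square error is at most $\eps$ for every $\LL$ and all data.

With $x_+=\max\{x,0\}$, $\tau\in\mathbb{R}$ and $\ell\ge0$, define
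\begin{align}
\Phi(\tau,\ell)&=\frac{1}{2\pi^2\alpha}\int_{-\ell}^{+\infty}(\tau-|y|)_+\,dy
=\frac{2\tau_+^2-(\tau-\ell)_+^2}{4\pi^2\alpha},\label{Phi}\\
\Lambda(\eps)&=\sum_j\Phi\Big(\ln\frac{\gamma_j}{a_j\eps},\,\ln a_j\Big).\label{Lambda}
\end{align}
Our main result (Theorem \ref{main}) is
\begin{equation*}
\Lambda(C\eps)\le Q(\eps)\le\Lambda(\eps/C)\qquad\text{for all }\eps>0,
\end{equation*}
where $C$ depends only on $\alpha$, and not on the family. The upper bound comes from a deterministic linear method that treats each $j$ separately. Mixing, adaptivity and randomization together can thus reduce the worst case error by a bounded factor at most.

For (\ref{pde}) we take $\|U_0\|\le1$, measure the error in $L^2(0,1;\HH)$, and describe $F$ by weights on its Fourier coefficients in time. The weights $e^{-b|j|}$ give periodic analytic forcing terms. For them the smallest error attainable with $Q$ inversions lies, for large $Q$, between two constant multiples of
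\begin{equation*}
\exp\left(-(6\pi^2\alpha b\,Q)^{1/3}\right).
\end{equation*}
So the rate $\exp(-\mathit{const}\cdot Q^{1/2})$ of a single resolvent cannot be kept for the evolution problem, even with analytic forcing. Theorem \ref{par} also covers periodic Gevrey and Sobolev classes.

For $M$ implicit Euler steps, with square summable forcing and tolerance $M^{-\kappa}$ in the discrete $L^2$ norm, $\kappa>1$, the optimal average number of inversions per step is asymptotic to
\begin{equation*}
\frac{2(\kappa-1)^2-(\kappa-2)_+^2}{4\pi^2\alpha}\,\ln^2M .
\end{equation*}
A step by step scheme with real shifts attains it. If instead one rational function with values in $[0,1]$ replaces $\mathcal{R}_{h,\alpha}$ in all steps, the numerator is at least $\kappa^2$ (Theorem \ref{euler}).

We stress that vector operations are not counted and rounding is ignored. The lower bounds refer to the worst operator in the class, and not to a particular operator whose structure is known.

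Rational approximations of $\mathcal{R}_{h,\alpha}$ were studied before \cite{DDN} by Aceto and Novati \cite{AN}. For (\ref{pde}) there are contour quadratures \cite{BLP}, splitting schemes \cite{Vab}, and methods with parameter independent poles \cite{DHS,LL}. The recent paper \cite{BRS} analyzes the implicit Euler method with $q$ shifted solves in each step, and obtains the rate $e^{-2\pi\sqrt{\alpha q}}$ for the rational part of the error. By Stahl's theorem \cite{Sta}, this is the rate of best rational approximation of $\lambda^{-\alpha}$ on $[1,+\infty)$. For $\alpha=1$, the algorithm of \cite{LLPS} reaches the final time with polylogarithmically many solves, but it does not produce the trajectory. These works bound the cost of particular methods. Lower bounds for general algorithms are known when matrix--vector products are counted \cite{BHSW,DEM}. We know of no published sharp bound for the total number of inversions in (\ref{pde}) or (\ref{task}).

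Several of our tools are borrowed. The estimates of Blaschke products follow Newman \cite{New} and Ganelius \cite{Gan}, and (\ref{rel}) is a pointwise relative error bound of the kind proved in \cite{BBL}. The connection between low rank updates and rational approximation is exploited, for upper bounds, in \cite{BCKS}. Section \ref{S3} gives a uniform lower bound for eigenvalues of Hankel operators, whose asymptotic study goes back to Widom \cite{Wid}. Conditioning a unitarily invariant random matrix on the queries is a standard device \cite{BHSW}. Splitting an evolution problem into a periodic one and a correction is familiar from parallel in time methods \cite{KMZ}.

Section \ref{S2} contains the upper bound. The lower bound is prepared in Section \ref{S3} for one resolvent and completed in Section \ref{S4}. Sections \ref{S5} and \ref{S6} deal with equation (\ref{pde}) and with time stepping. The letters $c,C$ denote positive constants that depend only on $\alpha$ and may change from line to line.

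\section{The rational method}\label{S2}

We shall use that $\Phi$ is convex and nondecreasing in $\tau$, with
\begin{equation}\label{dPhi}
\frac{\tau_+}{2\pi^2\alpha}\le\partial_\tau\Phi(\tau,\ell)\le\frac{\tau_+}{\pi^2\alpha},
\qquad 0\le\partial_\ell\Phi(\tau,\ell)\le\frac{\tau_+}{2\pi^2\alpha}.
\end{equation}

\subsection{Interpolation of the fractional power}

Write
\begin{equation*}
f(\lambda)=\lambda^{-\alpha}=\int_0^{+\infty}\frac{d\mu(t)}{\lambda+t},\qquad
d\mu(t)=\frac{\sin(\alpha\pi)}{\pi}\,t^{-\alpha}dt .
\end{equation*}
Let $\lambda_1,\dots,\lambda_{2q}$ be positive, not necessarily distinct, and put $\omega(\lambda)=\prod_i(\lambda-\lambda_i)$. The positive measure $d\mu(t)/\omega(-t)$ has finite moments up to order $2q-1$. Hence it has a $q$-point Gaussian rule, with nodes $t_i>0$ and weights $w_i>0$. Set
\begin{equation*}
\rho(\lambda)=\sum_{i=1}^q\frac{w_i\,\omega(-t_i)}{\lambda+t_i}.
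\end{equation*}
The rule is exact for the polynomial $t\mapsto(\omega(-t)-\omega(\lambda))/(\lambda+t)$. Therefore $f-\rho$ is the product of $\omega$ and a function holomorphic outside $(-\infty,0]$.

Both $zf(z^2)=z^{1-2\alpha}$ and $z\rho(z^2)$ have positive real part for $\re z>0$. Fix $\lambda>0$ and compose them with $w\mapsto(w-\lambda^{1/2-\alpha})/(w+\lambda^{1/2-\alpha})$. The difference of the two compositions is bounded by $2$, and it vanishes, with multiplicities, at the points $\sqrt{\lambda_i}$. Dividing by the corresponding Blaschke product and applying the maximum principle, we find at $z=\sqrt\lambda$ that
\begin{equation}\label{rel}
\frac{|\rho(\lambda)-f(\lambda)|}{\rho(\lambda)+f(\lambda)}
\le2\prod_{i=1}^{2q}\left|\frac{\sqrt\lambda-\sqrt{\lambda_i}}{\sqrt\lambda+\sqrt{\lambda_i}}\right| .
\end{equation}

\subsection{The choice of the nodes}

Fix $a\ge1$, $\ell=\ln a$ and $\tau\ge0$. In the variable $y=\alpha\ln\lambda-\ell$, the product in (\ref{rel}) is $\exp(-\sum_ig(y-y_i))$, where
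\begin{equation*}
g(x)=\ln\coth\frac{|x|}{4\alpha}=2\sum_{k=1,3,5,\dots}\frac{e^{-k|x|/(2\alpha)}}{k}.
\end{equation*}
The function $g$ is positive and convex on each half-line. Moreover, $|g(x)+\ln|x||\le C$ for $0<|x|\le1$, and
\begin{equation}\label{g}
\int_{\mathbb{R}}g=\pi^2\alpha,\qquad\int_x^{+\infty}g\le2\alpha\,g(x)\quad(x>0).
\end{equation}

Put $\chi(y)=(\tau-|y|)_+$ and $J=[-\min\{\ell,\tau\},\tau]$. Enlarge $J$ to $J'=[m_0,m_1]$, with $m_0=\lfloor\min J\rfloor$ and $m_1=\lfloor\tau\rfloor+1$. For each integer $m_0\le m<m_1$, divide $[m,m+1]$ into
\begin{equation*}
n_m=\left\lceil\frac{\chi(m)+1+C_1}{\pi^2\alpha}\right\rceil
\end{equation*}
equal cells, where $C_1>0$ will be fixed below. As nodes $y_i$ we take the endpoints of the cells, each once, and $\lceil\tau\rceil$ or $\lceil\tau\rceil+1$ further copies of $m_0$, so that the total is an even number $2q$. Since $\int_J\chi=2\pi^2\alpha\,\Phi(\tau,\ell)$,
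\begin{equation}\label{degree}
q\le\Phi(\tau,\ell)+C(1+\tau).
\end{equation}

Let $y\in J$ be different from the nodes. On a cell that does not contain $y$, the mean of $g(y-\cdot)$ is at most the average of its two endpoint values, by convexity. On the cell containing $y$, of length $\delta\le1$, the mean is at most $\ln(1/\delta)+C$, while both endpoint values are at least $\ln(1/\delta)-C$. We sum over the cells, and use (\ref{g}) and the fact that $\chi$ is $1$-Lipschitz:
\begin{align*}
\sum_{\rm endpoints}g(y-y_i)&\ge\frac{1}{\pi^2\alpha}\int_{J'}g(y-x)\,(\chi(x)+C_1)\,dx-C\\
&\ge\chi(y)-\frac{2\tau}{\pi^2}\,g(y-m_0)+\frac{C_1}{\pi^2\alpha}\int_0^{1/2}g-C .
\end{align*}
Here $C$ does not depend on $C_1$. The further copies of $m_0$ compensate for the second term. Choosing $C_1$ large enough, in terms of $\alpha$ only, we get $\sum_ig(y-y_i)\ge\chi(y)+\ln4$ on $J$. By (\ref{rel}), the ratio $\theta=\rho/f$ then satisfies
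\begin{equation}\label{theta}
\tfrac13\le\theta\le3,\qquad|\theta-1|\le2e^{|y|-\tau}\qquad(y\in J).
\end{equation}

\subsection{The upper estimate}

Let $r=a\rho/(1+a\rho)$ and $R=af/(1+af)=\mathcal{R}_{1/a,\alpha}$. Since $af=e^{-y}$, on $J$ we have
\begin{equation*}
|r-R|=\frac{|\theta-1|\,e^{-y}}{(1+\theta e^{-y})(1+e^{-y})}\le3|\theta-1|e^{-|y|}\le6e^{-\tau}.
\end{equation*}
Both functions decrease and take values in $(0,1)$. Hence both are at most $7e^{-\tau}$ for $y>\tau$, and both are at least $1-7e^{-\tau}$ for $-\ell\le y<-\tau$. It follows that
\begin{equation}\label{rR}
\sup_{\lambda\ge1}|r(\lambda)-R(\lambda)|\le7e^{-\tau}.
\end{equation}
The poles of $r$ are negative, because $\rho$ is nonreal off the real axis and positive on $[0,+\infty)$.

Now let $\re s\ge0$ and $a=\max\{1,|s|\}$. If $|s|\ge1$, then $|1+sx|\ge(1+ax)/\sqrt2$ for $x\ge0$. If $|s|<1$, we use $|1+sx|\ge1$, together with $f\le1$ and $\rho\le\rho(1)\le3$ on $[1,+\infty)$. In both cases, for $\lambda\ge1$,
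\begin{equation}\label{complex}
\left|\frac{1}{s+\lambda^\alpha}-\frac{\rho}{1+s\rho}\right|
=\frac{|f-\rho|}{|1+sf|\,|1+s\rho|}\le\frac{8|r-R|}{a}\le\frac{56\,e^{-\tau}}{a}.
\end{equation}
The function $\rho/(1+s\rho)$ has degree $q$ and is bounded on $[1,+\infty)$. By partial fractions, it can be applied to a vector with $q$ inversions.

In problem (\ref{task}), put $\tau_j=\ln(\gamma_j/(a_j\eps))$. If $\tau_j\le0$, we approximate $u_j$ by zero, noting that $|s_j+\lambda^\alpha|\ge a_j$. Otherwise we use (\ref{complex}) with $\tau=\tau_j+\ln56$. By (\ref{degree}) and (\ref{dPhi}), this costs at most $\Phi(\tau_j+C,\ln a_j)$ inversions. The error in $u_j$ is at most $\eps\|v_j\|$ in either case, and so
\begin{equation}\label{upper}
Q(\eps)\le\Lambda(\eps/C).
\end{equation}

\section{Lower estimates for one resolvent}\label{S3}

\subsection{Two boundary conditions}

Let $A_+$ and $A_-$ be the operator $1-d^2/dx^2$ in $L^2(0,+\infty)$, with the Neumann and the Dirichlet condition respectively. Both have spectrum $[1,+\infty)$. With $k=\sqrt{1+\zeta}$, $\re k>0$, the resolvent $(A_\pm+\zeta)^{-1}$ has kernel $(e^{-k|x-x'|}\pm e^{-k(x+x')})/(2k)$. Thus
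\begin{equation}\label{rankone}
\big[(A_++\zeta)^{-1}-(A_-+\zeta)^{-1}\big]\varphi=\frac{e^{-kx}}{k}\,\widehat\varphi(k),
\end{equation}
where $\widehat\varphi$ is the Laplace transform of $\varphi$. One inversion distinguishes the two operators in one direction only. We want to count the directions in which
\begin{align*}
D(s)&=(s+A_+^\alpha)^{-1}-(s+A_-^\alpha)^{-1}\\
&=(I+sA_+^{-\alpha})^{-1}(A_+^{-\alpha}-A_-^{-\alpha})(I+sA_-^{-\alpha})^{-1}
\end{align*}
is large. It will be essential that the same pair $A_\pm$ serves for every $s$ and every tolerance.

Let $a=\max\{1,|s|\}$ and $\ell=\ln a$. Kato's formula \cite{Kato} reads
\begin{equation*}
\frac{1}{a+\lambda^\alpha}=\int_0^{+\infty}\frac{W(t)\,dt}{\lambda+t},\qquad
W(t)=\frac{\sin(\alpha\pi)}{\pi}\,\frac{t^\alpha}{a^2+2at^\alpha\cos(\alpha\pi)+t^{2\alpha}}.
\end{equation*}
By (\ref{rankone}), $D(a)$ is a norm convergent integral of rank one operators whose kernels depend only on $x+x'$. So it is a compact Hankel operator, and
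\begin{equation}\label{form}
\langle D(a)\varphi,\varphi\rangle=2\int_1^{+\infty}W(k^2-1)\,|\widehat\varphi(k)|^2dk .
\end{equation}
Bounding the cosine by $1$ gives
\begin{equation}\label{W}
W(k^2-1)\ge\frac ca\,e^{-|2\alpha\ln k-\ell|}\qquad(k\ge2).
\end{equation}

Finally, $D(a)=X(A_+)D(s)X(A_-)$ with $X=(1+sf)/(1+af)$. On $[1,+\infty)$ the function $|X|$ is at most $1$ and is bounded away from zero. Hence $D(s)$ is compact, and each of its singular values is at least the corresponding one of $D(a)$.

\subsection{Singular values}

We use the theorem of Adamjan, Arov and Krein \cite{AAK}, combined with Kronecker's description of Hankel operators of finite rank \cite[Chapters 1 and 4]{Pel}, in the following form. \emph{Let $\Gamma$ be a compact Hankel operator in $L^2(0,+\infty)$, with singular values $d_1\ge d_2\ge\cdots$. For each $n\ge0$ there is a Blaschke product $\BB$ of the right half-plane, of degree at most $n$, such that $\|\Gamma\varphi\|\le d_{n+1}\|\varphi\|$ whenever $\widehat\varphi\in\BB H^2$.} Indeed, $\Gamma$ is at distance $d_{n+1}$ from a Hankel operator of rank at most $n$, and the null space of the latter has this form.

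Each factor of $\BB$ satisfies $|(k-z)/(k+\bar z)|\ge|k-|z||/(k+|z|)$ for $k>0$. This gives Newman's inequality
\begin{equation}\label{newman}
-\int_0^{+\infty}\ln|\BB(k)|\,\frac{dk}{k}\le n\int_0^{+\infty}\ln\left|\frac{k+1}{k-1}\right|\frac{dk}{k}=\frac{\pi^2n}{2}.
\end{equation}

Let $\tau\in\mathbb{R}$, let $n$ be the number of singular values of $D(a)$ greater than $e^{-\tau}/a$, and take the corresponding $\BB$. For $k_0\ge1$, the function $\varphi$ defined by
\begin{equation*}
\widehat\varphi(k)=\BB(k)\frac{\sqrt{2k_0}}{k+k_0}
\end{equation*}
has norm one. Put $y=2\alpha\ln k_0-\ell$, and keep in (\ref{form}) only the points $k=k_0e^x$ with $1\le x\le2$. By (\ref{W}),
\begin{equation*}
e^{-\tau}\ge a\,\langle D(a)\varphi,\varphi\rangle\ge e^{-C_0-|y|}\int_1^2|\BB(k_0e^x)|^2dx,
\end{equation*}
where $C_0$ depends only on $\alpha$. Jensen's inequality and $|\BB|\le1$ now yield
\begin{equation*}
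(\tau-C_0-|y|)_+\le-2\int_1^2\ln|\BB(k_0e^x)|\,dx\qquad(y\ge-\ell).
\end{equation*}
We integrate with respect to $y$, noting that $dy=2\alpha\,dk_0/k_0$. By (\ref{newman}), the integral of the right-hand side is at most $2\pi^2\alpha n$. Comparing with (\ref{Phi}), and returning from $D(a)$ to $D(s)$, we arrive at
\begin{equation}\label{count}
\#\big\{\text{singular values of }D(s)\text{ greater than }e^{-\tau}/a\big\}\ge\Phi(\tau-C_0,\ln a).
\end{equation}

\section{Lower estimate for arbitrary algorithms}\label{S4}

The operator $\mathcal{D}=\bigoplus_j\gamma_jD(s_j)$ is compact in $\ell^2(L^2(0,+\infty))$, since its blocks are compact and have norm at most $2\gamma_j/a_j$. Let $d_i$ be its singular values, and write $\mathcal{D}\varphi_i=d_i\psi_i$ with orthonormal systems $\{\varphi_i\}$ and $\{\psi_i\}$. Adding (\ref{count}) over $j$ we obtain
\begin{equation}\label{countall}
\#\{i:d_i>\delta\}\ge\Lambda(e^{C_0}\delta)\qquad(\delta>0).
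\end{equation}
We are going to show that
\begin{equation}\label{key}
Q(\eps)\ge\sum_i\left(1-\frac{4\eps^2}{d_i^2}\right)_+ .
\end{equation}

\subsection{A random boundary condition}

Let $d_1,\dots,d_K$ be the singular values greater than $2\eps$. We may assume $K\ge1$. Take an integer $N>K$ and identify $\HH$ with $L^2(0,+\infty)\otimes\mathbb{C}^{2N}$. For an orthogonal projection $P$ in $\mathbb{C}^{2N}$, consider the orthogonal sum
\begin{equation*}
\LL_P=A_+\otimes P+A_-\otimes(I-P).
\end{equation*}
This is $1-d^2/dx^2$ on vector valued functions, with the Neumann condition on the range of $P$ and the Dirichlet condition on its null space. We draw $P$ uniformly among the projections of rank $N$. As data we take the unit vector
\begin{equation*}
v=\frac1Z\sum_{i=1}^K\frac{\varphi_i\otimes e_i}{d_i}\in\ell^2(\HH),\qquad Z^2=\sum_{i=1}^Kd_i^{-2},
\end{equation*}
where $e_i$ are the coordinate vectors of $\mathbb{C}^{2N}$. The solution of (\ref{task}) is then
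\begin{equation}\label{uP}
u(P)=u(0)+(\mathcal{D}\otimes P)v=u(0)+\frac1Z\sum_{i=1}^K\psi_i\otimes Pe_i .
\end{equation}
On the other hand, (\ref{rankone}) gives
\begin{equation*}
(\LL_P+\zeta)^{-1}w=(\LL_0+\zeta)^{-1}w+\frac{e^{-kx}}{k}\,P\widehat w(k),\qquad\widehat w(k)\in\mathbb{C}^{2N}.
\end{equation*}
So every inversion, whatever its shift, can be simulated with one product $Pz$.

Fix an algorithm with error at most $\eps$, and fix its seed. Let $Y_m$ be the span of the first $m$ vectors $z$ and of their images $Pz$. Since $P^2=P$, this space is invariant, and $P$ is known on it. We claim that, for $m\le K$ and conditionally on the first $m$ products, the restriction of $P$ to $Y_m^\perp$ is uniformly distributed among the orthogonal projections of rank $\frac12\dim Y_m^\perp$.

This is true for $m=0$, and a new vector $z\in Y_m$ changes nothing. Otherwise let $z'$ be the normalized component of $z$ in $Y_m^\perp$. The new information is
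\begin{equation*}
Pz'=\vartheta z'+\sqrt{\vartheta(1-\vartheta)}\,z'',
\end{equation*}
where $0<\vartheta<1$ almost surely, and $z''$ is a unit vector orthogonal to $Y_m$ and to $z'$. By unitary invariance, $z''$ is uniformly distributed among such vectors. The projection $P$ has rank one on the plane spanned by $z'$ and $z''$. Given $\vartheta$ and $z''$, its law remains invariant under the unitary maps of $Y_{m+1}^\perp$. This proves the claim.

Put $S_m=\sum_{i\le K}\mathrm{dist}(e_i,Y_m)^2$, so that $S_0=K$. For $m<K$, Bessel's inequality and the distribution of $z''$ give
\begin{equation}\label{Sm}
S_{m+1}\ge S_m-1-X_m,\qquad
X_m=\sum_{i\le K}|\langle e_i,z''\rangle|^2,\qquad
\mathbb{E}X_m\le\frac{K}{2N-2K}.
\end{equation}
Here $X_m=0$ if no new direction is produced.

Let $\mathsf{q}$ be the number of inversions performed, and suppose $\mathsf{q}<K$. Define $P'$ to be $P$ on $Y_{\mathsf{q}}$ and $I-P$ on $Y_{\mathsf{q}}^\perp$. By the claim, $P$ and $P'$ have the same conditional law. Moreover, $P-P'$ vanishes on $Y_{\mathsf{q}}$ and is unitary on $Y_{\mathsf{q}}^\perp$. So (\ref{uP}) gives $\|u(P)-u(P')\|^2=S_{\mathsf{q}}/Z^2$. The output is the same for $P$ and $P'$. By the parallelogram law, the conditional mean square error is at least $S_{\mathsf{q}}/(4Z^2)$. Averaging over $P$ and the seed, and using (\ref{Sm}), we get
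\begin{equation*}
4Z^2\eps^2\ge\mathbb{E}\big[S_{\mathsf{q}}\,\mathbf{1}_{\{\mathsf{q}<K\}}\big]\ge K-\mathbb{E}\mathsf{q}-\frac{K^2}{2N-2K}.
\end{equation*}
The cost of the algorithm is at least $\mathbb{E}\mathsf{q}$. Letting $N\to\infty$, we see that it is at least $K-4Z^2\eps^2$, which is (\ref{key}).

\subsection{The final estimate}

The function $x\mapsto\Lambda(e^x)$ is convex. Hence (\ref{key}), (\ref{countall}) and Jensen's inequality imply
\begin{align*}
Q(\eps)&\ge\int_0^{+\infty}\#\{i:d_i>2\eps e^x\}\,2e^{-2x}dx\\
&\ge\int_0^{+\infty}\Lambda(2e^{C_0+x}\eps)\,2e^{-2x}dx\ge\Lambda(2e^{C_0+1/2}\eps).
\end{align*}
Together with (\ref{upper}), this proves the main result.

\begin{theorem}\label{main}
For each $0<\alpha<1$ there is $C\ge1$ such that, for every family $(s_j,\gamma_j)$ as in the Introduction and every $\eps>0$,
\begin{equation*}
\Lambda(C\eps)\le Q(\eps)\le\Lambda(\eps/C).
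\end{equation*}
The upper bound is attained by a deterministic linear method whose shifts depend neither on $\LL$ nor on the vectors $v_j$.
\end{theorem}

\begin{remark}
The single pair $s=\gamma=1/h$, $0<h\le1$, is the problem of \cite{DDN}. For fixed $h$, Theorem \ref{main} says that the best error with $q$ inversions has order $e^{-2\pi\sqrt{\alpha q}}$. For rational approximants, this exponent is Stahl's \cite{Sta}. The final estimate of \cite{DDN} has $3^{3/4}2^{-1/2}[1+(\alpha/(\alpha+1))^{1/2}]^{-1/2}$ in place of the factor $2$. Relative to that estimate, the number of inversions for one resolvent can be divided asymptotically by
\begin{equation*}
\frac{8}{3\sqrt3}\left(1+\sqrt{\frac{\alpha}{\alpha+1}}\right)\in(1.53,\,2.63),
\end{equation*}
and no algorithm achieves more.
\end{remark}

\section{The parabolic problem}\label{S5}

Fix weights $0<\gamma_j\le1$, $j\in\mathbb{Z}$, and consider (\ref{pde}) with the data
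\begin{equation*}
\|U_0\|\le1,\qquad F(t)=\sum_{j\in\mathbb{Z}}\gamma_je^{2\pi\ii jt}v_j,\qquad\sum_j\|v_j\|^2\le1 .
\end{equation*}
Let $Q_{\rm par}(\eps)$ be defined as $Q(\eps)$, for the approximation of $U$ in $L^2(0,1;\HH)$. From now on $0<\eps\le1/2$ and $T=\ln(1/\eps)$.

The periodic solution $U^{\rm per}$ has the Fourier coefficients (\ref{task}), with $s_j=2\pi\ii j$. Moreover,
\begin{equation}\label{layer}
U(t)-U^{\rm per}(t)=G_1(\LL,t)\left(U_0-\int_0^1G_2(\LL,t')F(t')\,dt'\right),
\end{equation}
where $G_1(\lambda,t)=e^{-t\lambda^\alpha}$ and $G_2(\lambda,t)=e^{-(1-t)\lambda^\alpha}/(1-e^{-\lambda^\alpha})$.

\subsection{The initial layer}\label{S51}

We show that (\ref{layer}) can be computed to accuracy $\eps$ with $CT^2$ inversions. For $\re\lambda\ge1/2$ we have $\re\lambda^\alpha\ge c|\lambda|^\alpha$. So $G=G_1$ and $G=G_2$ are holomorphic functions of $\lambda$ with values in $L^2(0,1)$, and
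\begin{equation}\label{Gbound}
\|G(\lambda)\|\le C|\lambda|^{-\alpha/2}\qquad(\re\lambda\ge1/2).
\end{equation}
For an integer $n\ge2$, put $\xi=\lambda-\frac12$, $\xi_i=\frac12e^{i/n}$ for $0\le i\le n^2$, and $\BB(\xi)=\prod_i(\xi-\xi_i)/(\xi+\xi_i)$. Define
\begin{equation}\label{Gtilde}
\widetilde G(\lambda)=\sum_i\frac{\BB(\xi)\,G(\xi_i+\frac12)}{\BB'(\xi_i)(\xi-\xi_i)}=\sum_i\frac{c_i}{\lambda+\xi_i-\frac12},
\end{equation}
where the $c_i\in L^2(0,1)$ are linear combinations of values of $G$. By the residue theorem, for $\lambda\ge1$,
\begin{equation*}
\|G(\lambda)-\widetilde G(\lambda)\|
=\left\|\frac{\BB(\xi)}{2\pi}\int_{\mathbb{R}}\frac{G(\frac12+\ii y)\,dy}{\BB(\ii y)(\xi-\ii y)}\right\|
\le C|\BB(\xi)|\,\xi^{-\alpha/2}.
\end{equation*}
If $\frac12\le\xi\le\frac12e^n$, at least $n$ factors of $\BB(\xi)$ have modulus at most $\tanh\frac12<\frac12$. For larger $\xi$ we use $|\BB|\le1$. The error is therefore at most $Ce^{-\alpha n/2}$ on $[1,+\infty)$.

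By the spectral theorem, the maps $w\mapsto G(\LL,\cdot)w$ and $F\mapsto\int_0^1G(\LL,t)F(t)\,dt$ have norm at most $\sup_{\lambda\ge1}\|G(\lambda)\|$, and the same holds for $G-\widetilde G$. With $\widetilde G$ in place of $G$, each map takes $n^2+1$ inversions, with nonnegative shifts. For the second map they are applied to the vectors $\int_0^1c_i(t)F(t)\,dt$. The choice $n=\lceil CT\rceil$ gives the assertion.

Adding or subtracting this approximation of (\ref{layer}), we find
\begin{equation*}
Q_{\rm par}(2\eps)\le Q(\eps)+CT^2,\qquad Q(2\eps)\le Q_{\rm par}(\eps)+CT^2 .
\end{equation*}
Theorem \ref{main} then gives
\begin{equation}\label{Qpar}
\Lambda(C\eps)-CT^2\le Q_{\rm par}(\eps)\le\Lambda(\eps/C)+CT^2 .
\end{equation}

\subsection{The final estimates}

Here $a_0=1$ and $a_j=2\pi|j|$ for $j\ne0$. Put $\ell_j=\ln a_j$ and $T_j=T+\ln\gamma_j$, so that
\begin{equation}\label{Lpar}
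4\pi^2\alpha\,\Lambda(\eps)=\sum_j\left[2(T_j-\ell_j)_+^2-(T_j-2\ell_j)_+^2\right].
\end{equation}

First let $\gamma_j=e^{-b|j|^\beta}$, with $b>0$ and $0<\beta\le1$. The bracket differs from $(T_j)_+^2$ by a second difference of $x_+^2$, which lies in $[0,2\ell_j^2]$ and vanishes if $T_j\le0$. These differences add up to $O(T^{1/\beta}\ln^2T)$. Furthermore,
\begin{equation*}
\sum_j(T_j)_+^2=2T^2\Big(\frac Tb\Big)^{1/\beta}\int_0^1(1-x^\beta)^2dx+O(T^2),
\end{equation*}
and the integral equals $2\beta^2/((\beta+1)(2\beta+1))$. Replacing $T$ by $T\pm\ln C$ changes the result by $O(T^{1+1/\beta})$.

Next let $\gamma_j=a_j^{1-p}$, with $p\ge1$. This is the unit ball of the periodic Sobolev space of order $p-1$. With $\Omega=\eps^{-1/p}$, we have as $\eps\to0$
\begin{equation*}
\sum_j2(T_j-\ell_j)_+^2\sim\frac2\pi\int_0^\Omega p^2\ln^2\frac{\Omega}{x}\,dx=\frac{4p^2\Omega}{\pi}.
\end{equation*}
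The negative terms in (\ref{Lpar}) occur only for $a_j<\eps^{-1/(p+1)}$, and their sum is $o(\Omega)$. Inserting both computations in (\ref{Qpar}), we obtain the following statement.

\begin{theorem}\label{par}
Estimate (\ref{Qpar}) holds for all weights $0<\gamma_j\le1$ and all $0<\eps\le1/2$, with $C$ depending only on $\alpha$. In particular, as $\eps\to0$:
\begin{itemize}
\item[(i)] if $\gamma_j=e^{-b|j|^\beta}$, with $b>0$ and $0<\beta\le1$ fixed, then
\begin{equation*}
Q_{\rm par}(\eps)=\frac{\beta^2\,T^{2+1/\beta}}{\pi^2\alpha(\beta+1)(2\beta+1)\,b^{1/\beta}}+O(T^{1+1/\beta});
\end{equation*}
\item[(ii)] if $\gamma_j=a_j^{1-p}$, with $p\ge1$ fixed, then, with the same $C$,
\begin{equation*}
C^{-1/p}-o(1)\le\frac{\pi^3\alpha}{p^2}\,\eps^{1/p}\,Q_{\rm par}(\eps)\le C^{1/p}+o(1).
\end{equation*}
\end{itemize}
\end{theorem}

For $\beta=1$, part (i) says that $(6\pi^2\alpha b\,Q_{\rm par}(\eps))^{1/3}=T+O(1)$. This is the rate announced in the Introduction, with constants depending on $\alpha$ and $b$. In part (ii), about $\eps^{-1/p}/\pi$ Fourier modes satisfy $\gamma_j/a_j>\eps$, and for $\alpha=1$ one inversion would suffice for each. The fractional power raises the average cost of a mode to $p^2/(\pi^2\alpha)$, up to a factor that tends to $1$ as $p\to\infty$.

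\section{A time stepping approach}\label{S6}

Let $M\ge2$, $h=1/M$ and $R=\mathcal{R}_{h,\alpha}$. The implicit Euler trajectory is
\begin{equation}\label{ie}
U_n=R(\LL)(U_{n-1}+hF_n),\qquad n=1,\dots,M.
\end{equation}
We use the norm $\|U\|_h^2=h\sum_{n=1}^M\|U_n\|^2$. Let $Q_{\rm Eul}(\eps)$ be the minimal cost of approximating this trajectory to accuracy $\eps$, for the data $\|U_0\|\le1$, $\|F\|_h\le1$. We assume $\eps\le h$, and put $\tau=\ln(h/\eps)$ and $\ell=\ln M$.

\subsection{The minimal cost}

The discrete Fourier transform turns the periodic version of (\ref{ie}) into (\ref{task}), with $\gamma_j=1$ and $s_j=(1-e^{-2\pi\ii j/M})/h$, $0\le j<M$. Identity (\ref{layer}) holds with $h\sum_n$ in place of the integral, and with
\begin{equation*}
G_1(\lambda,n)=R(\lambda)^n,\qquad G_2(\lambda,n)=\frac{R(\lambda)^{M-n+1}}{1-R(\lambda)^M}.
\end{equation*}
For $\re\lambda\ge1/2$, write $x=\re\lambda^\alpha$. Then $|R|\le(1+hx)^{-1}$, whence $h\sum_{n\ge1}|R|^{2n}\le1/(2x)$ and $|R|^M\le1/(1+x)$. So (\ref{Gbound}) holds uniformly in $M$, and (\ref{Qpar}) is valid for $Q_{\rm Eul}$.

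Set $\delta_j=\ln(a_j/M)$. Since $a_0=1$ and $4\min\{j,M-j\}\le a_j\le2M$, we have $\sum_j(1+|\delta_j|)^2\le CM$. The terms of $\Lambda(C^{\pm1}\eps)$ are $\Phi(\tau-\delta_j\mp\ln C,\ell+\delta_j)$. By (\ref{dPhi}), each differs from $\Phi(\tau,\ell)$ by at most $C(1+\tau)(1+|\delta_j|)^2$. Therefore
\begin{equation}\label{QE}
\big|Q_{\rm Eul}(\eps)-M\,\Phi(\tau,\ell)\big|\le C\big(M(1+\tau)+T^2\big).
\end{equation}
Up to this remainder, one step costs as much as one resolvent at the tolerance $\eps/h$. The usual bound for the accumulation of errors would ask for the tolerance $\eps h$.

\subsection{A fixed rational function}

Suppose that $R$ is replaced in all steps of (\ref{ie}) by one rational function $r$ of degree $q$, with $0\le r\le1$ on $[1,+\infty)$, and that the error is at most $\eps$. Take $\LL=\lambda I$, $U_0=0$, and all $F_n$ equal to one unit vector. The $n$-th computed value is then $h(r+\dots+r^n)$ times that vector. This is an increasing function of $\rho=hr/(1-r)\in[0,+\infty]$, and the exact value corresponds to $\rho=\lambda^{-\alpha}\le1$. Its derivative with respect to $\rho$ is
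\begin{equation*}
1-r^n-nr^n(1-r)=\int_r^1n(n+1)x^{n-1}(1-x)\,dx .
\end{equation*}
If $\rho\le2$, then $r\le1-h/3$, and the derivative is at least $1/108$ for $M/2\le n\le M$. It follows that $\eps\ge c\min\{1,|\rho(\lambda)-\lambda^{-\alpha}|\}$ for all $\lambda\ge1$. For small $\eps$, the rational function $\rho$, of degree $q$, thus approximates $\lambda^{-\alpha}$ within $\eps/c$. Theorem \ref{main}, for the pair $s=0$, $\gamma=1$, gives
\begin{equation}\label{fixed}
q\ge\frac{(T-C)_+^2}{4\pi^2\alpha}.
\end{equation}

\subsection{A corrected recursion}

The method behind (\ref{QE}) needs all the $F_n$ in advance. To avoid this, we run the recursion with a cheap $r$ and correct it from time to time, in the spirit of multilevel methods \cite{Hei}. The contribution $R(\LL)^nU_0$ is computed at the start by Section \ref{S51}, within $\eps/8$ in $\|\cdot\|_h$. We may therefore assume $U_0=0$, and extend all sequences by zero for $n\le0$.

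Let $m=\lceil T\rceil$. By (\ref{rR}), with $a=1/h$, choose $r$ such that
\begin{equation}\label{eta}
\sup_{\lambda\ge1}|r-R|\le\eta:=\frac{\eps}{64m^2h}.
\end{equation}
Put $V_n=r(\LL)(V_{n-1}+hF_n)$ and $E_n=U_n-V_n$. On generating functions, the map $F\mapsto E$ is the multiplication by
\begin{equation*}
\frac{hR}{1-zR}-\frac{hr}{1-zr}=\frac{h(R-r)}{(1-zR)(1-zr)}.
\end{equation*}
For $|z|=1$ and $0\le x\le1$ we have $|1-z|\le2|1-zx|$. Parseval's identity and the spectral theorem then give $\|\nabla^2E\|_h\le4h\eta$, where $\nabla E_n=E_n-E_{n-1}$. The accumulated error may be large, but it can be extrapolated.

For $n=(l+\vartheta)m$, with an integer $l\ge0$ and $0<\vartheta\le1$, we predict $E_n$ by $(1+\vartheta)E_{lm}-\vartheta E_{(l-1)m}$. For $n\ge(l-1)m$, the sequence $E_n$ is an affine function of $n$ plus
\begin{equation*}
\sum_{(l-1)m<i\le n}(n-i+1)\nabla^2E_i .
\end{equation*}
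Hence the error of the prediction is at most $4m\sum_{n-2m<i\le n}\|\nabla^2E_i\|$. In the norm $\|\cdot\|_h$ it is at most $8m^2\cdot4h\eta=\eps/2$.

The prediction needs the values $U_{lm}=h\sum_{n\le lm}R(\LL)^{lm-n+1}F_n$. The kernel of this sum satisfies (\ref{Gbound}). So (\ref{Gtilde}) yields each value within $\eps/8$, using $CT^2$ inversions and only $F_1,\dots,F_{lm}$. This adds at most $3\eps/8$, and the total error is at most $\eps$.

\begin{algorithm}[Corrected implicit Euler method]\label{alg}
Input $\alpha$, $M$, $\eps$, $U_0$

\noindent set $m=\lceil T\rceil$, $V_0=0$, $\widetilde E_0=\widetilde E_{-m}=0$, and choose $r$ as in (\ref{eta})

\noindent compute the approximations $U_n^0$ of $R(\LL)^nU_0$ by (\ref{Gtilde})

\medskip
\noindent for $n=(l+\vartheta)m=1,\dots,M$
\begin{itemize}
\item[] read $F_n$ and compute $V_n=r(\LL)(V_{n-1}+hF_n)$
\item[] output $U_n^0+V_n+(1+\vartheta)\widetilde E_{lm}-\vartheta\widetilde E_{(l-1)m}$
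\item[] if $\vartheta=1$, approximate $h\sum_{i\le n}R(\LL)^{n-i+1}F_i$ by (\ref{Gtilde}), subtract $V_n$, and store the result as $\widetilde E_n$
\end{itemize}
\end{algorithm}

By (\ref{degree}) and (\ref{dPhi}), the number of inversions is at most
\begin{equation*}
M\,\Phi(\tau+2\ln m+C,\ell)+CT^2\Big(1+\frac Mm\Big)
\le M\,\Phi(\tau,\ell)+C\big(MT\ln(2+T)+T^2\big).
\end{equation*}
For $\eps=M^{-\kappa}$ we have $T=\kappa\ell$ and $\tau=(\kappa-1)\ell$. The last bound, (\ref{QE}) and (\ref{fixed}) can then be summarized as follows.

\begin{theorem}\label{euler}
Fix $0<\alpha<1$ and $\kappa>1$. Let $\eps=M^{-\kappa}$ and $c_\kappa=2(\kappa-1)^2-(\kappa-2)_+^2$. As $M\to\infty$,
\begin{equation*}
\frac{Q_{\rm Eul}(\eps)}{M}=\frac{c_\kappa}{4\pi^2\alpha}\ln^2M+O(\ln M).
\end{equation*}
Algorithm \ref{alg} attains this average cost, with remainder $O(\ln M\ln\ln M)$. Its shifts are real and nonnegative, and its $n$-th output uses only the data $U_0,F_1,\dots,F_n$. If instead $R$ is replaced in every step by one rational function mapping $[1,+\infty)$ into $[0,1]$, then accuracy $\eps$ requires a degree of at least
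\begin{equation*}
\frac{\kappa^2}{4\pi^2\alpha}\ln^2M-O(\ln M).
\end{equation*}
\end{theorem}

The ratio $\kappa^2/c_\kappa$ is always greater than $1$. It equals $9/2$ for $\kappa=3/2$, $2$ for $\kappa=2$, and $9/7$ for $\kappa=3$.

\section{Conclusions}

For self-adjoint operators with spectrum in $[1,+\infty)$, the worst case numbers of inversions required by different fractional resolvents add up, apart from a bounded factor in the tolerance. The reason is that one pair of operators, the half-line Laplacian with two boundary conditions, is nearly extremal for all parameters and tolerances at once. This gives the leading term of the cost of the fractional parabolic problem for periodic analytic and Gevrey forcing, and of the implicit Euler trajectory at tolerance $M^{-\kappa}$, $\kappa>1$.

We have not optimized the constant in Theorem \ref{main}. For a fixed Sobolev order, Theorem \ref{par} determines the leading coefficient only within the factors $C^{\pm1/p}$, and its exact value remains open. Errors in the maximum norm in time, and operators with a prescribed finite condition number, are not covered by our analysis.

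\end{document}
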